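# The Minimax Rate of Linear Aggregation for Density Ratio Estimation under Every Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $K$ density ratio models and two samples of sizes $M$ and $N$, how closely can one match the best linear aggregate of the models? We answer this for every Bregman divergence, up to universal constants, with no boundedness, smoothness or specification assumption. Over the worst link function, the minimax excess error is $\Psi_F(K/M)+\Psi_{F^*}(K/N)$, where $\Psi_F$ is an explicit functional of the generator $F$ and $F^*(t)=tF(1/t)$. If the loss is convex in the log-ratio, the rate is the same for every link and is given by two values of the conditional Bayes risk. With $n=\min(M,N)$, it is $\frac Kn\log\frac{en}K$ for the logistic method and $\sqrt{K/n}$ for the exponential method. For least-squares importance fitting the excess error is infinite. The same formula gives the minimax rate for classes of pseudo-dimension $K$.

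## 1 INTRODUCTION

Suppose we observe $M$ independent draws from $P$ and $N$ independent draws from $Q$. Density ratio estimation (DRE) asks for $\beta=dP/dQ$. Different hyperparameters produce different score functions $f_1,\dots,f_K$, which a link $g$ turns into ratios. Gruber et al. (2026) propose to replace the choice of one model by an aggregate

$$\beta_\alpha=g\Big(\sum_{k=1}^K\alpha_kf_k\Big),\qquad\alpha\in\mathbb R^K. \tag{1}$$

The appeal of (1) is that it can be far better than each of its components. However, their analysis compares it with the best single model. It also concerns Tikhonov estimators in a reproducing kernel Hilbert space (RKHS), under source, capacity and self-concordance conditions.

This leaves open what it costs to compete with the best aggregate. The usual theory of aggregation does not apply, because the scores, the coefficients and the common DRE losses are all unbounded. We determine this cost.

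Our contributions are:

- An upper bound for every generator, every link and all sample sizes. It holds for every countable class of pseudo-dimension at most $K$.
- A lower bound that matches it, for the worst link, up to a universal constant. There is no logarithmic gap.
- A closed form, valid for every link, when the loss is convex in the log-ratio. It separates the established DRE methods sharply.

## 2 BACKGROUND

A *generator* is a differentiable convex function $F:(0,\infty)\to\mathbb R$. Most DRE methods minimize a Bregman divergence (Sugiyama et al., 2012; Menon & Ong, 2016),

$$B_F(\beta,\widehat\beta)=\int D_F(\beta,\widehat\beta)\,dQ,\qquad D_F(s,t)=F(s)-F(t)-F'(t)(s-t).$$

It depends on $F$ only through the atomless measure $\nu=F''$, which need not have a density. Exchanging $P$ with $Q$ and inverting all ratios leaves the divergence unchanged if $F$ is replaced by $F^*(t)=tF(1/t)$.

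**Example 1.** Up to scaling:

1. Logistic regression (LR) has $F''(t)=1/(t(1+t))$.
2. The power generators are $F(t)=-t^a$ with $0<a<1$. The exponential loss (Exp) is the case $a=1/2$.
3. The square loss (SQ) has $F''(t)=(1+t)^{-3}$.
4. Least-squares importance fitting (KuLSIF) has $F''=1$, and Kullback–Leibler fitting (KLIEP) has $F''(t)=1/t$.

*Cutting off* at $B$ means setting $F''=0$ above $B$. This does not change the divergence between ratios bounded by $B$.

## 3 RELATED WORK

Rates for DRE are known under regularity conditions, for example in an RKHS (Zellinger et al., 2023) and for Hölder ratios (Holzmann & Meister, 2026). Liu & Guo (2026) allow unbounded ratios and analyze validation among bounded candidates.

Optimal rates of linear aggregation are known for regression (Tsybakov, 2003), densities (Rigollet & Tsybakov, 2007) and generalized linear models under curvature conditions (Rigollet, 2012). Audibert (2009) studies finite dictionaries under general losses, with lower bounds built from two-point quantities of the loss. Recent results cover exponential weights (Høgsgaard et al., 2026) and mixtures of arbitrary densities (Compton et al., 2026).

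The closest distribution-free results concern one loss and one sample of size $n$. Forster & Warmuth (2002) obtain $K/n$ for linear least squares. Rakhlin et al. (2017) obtain the optimal rate $\frac Kn\log\frac{en}K$ for the square loss over VC-type classes. Qian et al. (2024) prove the upper bound $K\log(n)/n$ for unconstrained logistic regression. We know of no earlier characterization of linear aggregation for general generators, even when $M=N$.

Our proofs use several existing ideas:

- the threshold decomposition of proper losses (Schervish, 1989) and substitution of loss vectors (Vovk, 1998);
- leave-one-out prediction (Haussler et al., 1994) and sequential symmetrization (Rakhlin et al., 2011);
- majorities of three (Aden-Ali et al., 2024);
- two-model aggregates with offsets (Audibert, 2007; Liang et al., 2015; Kanade et al., 2024);
- the second moment method for paths in trees (Arias-Castro et al., 2008).

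## 4 PROBLEM

**Notation** The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. A *link* is an increasing bijection $g:\mathbb R\to(0,\infty)$.

The *pseudo-dimension* of a class $\mathcal B$ is the VC dimension of the sets $\{(x,s):t(x)\ge s\}$, $t\in\mathcal B$. It is at most $K$ for the class (1). It does not increase when each value $t(x)$ is passed through a monotone map, even if the map and its direction depend on the point.

**Problem** The scores are fixed, for example trained on separate data. We want to determine

$$\mathcal R_{F,g}(K,M,N)=\sup_{\mathcal X,\,f_1,\dots,f_K}\ \inf_{\widehat\beta}\ \sup_{P,Q}\Big[\mathbb E\,B_F(\beta,\widehat\beta)-\inf_{\alpha\in\mathbb R^K}B_F(\beta,\beta_\alpha)\Big].$$

The $f_k$ are arbitrary measurable real functions, and estimators may be randomized. The pair $P,Q$ ranges over all mutually absolutely continuous distributions for which the last infimum is finite.

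The answer involves the functions

$$H_F(u)=\int\min(s,u)\,\nu(ds)=F(0+)+uF'(\infty)-F(u),$$

$$J_F(s,t)=\frac{F(s)+F(t)}2-F\Big(\frac{s+t}2\Big)=\frac12\int_s^t\min(r-s,t-r)\,\nu(dr),$$

$$\omega_F(u)=\sup_{0<s<t}J_F(s,t)\min\Big\{\frac1{1+t},\frac{ut}{(t-s)^2}\Big\},$$

$$\Omega_F(u)=u\int_u^\infty\frac{\omega_F(v)}{v^2}\,dv,\qquad \Psi_F=H_F+\Omega_F. \tag{2}$$

Here $\omega_F$ is a weighted modulus of smoothness in the spirit of Ditzian & Totik (1987). It is nondecreasing and constant on $[1,\infty)$, and $\omega_F(u)/u$ is nonincreasing. Moreover $\omega_F\le\Omega_F\le H_F(1)/2$. When finite, $H_F$ is concave and nondecreasing, with $H_F(0)=0$ and $H_{F^*}(u)=uH_F(1/u)$. We often omit the subscript $F$.

## 5 APPROACH

Suppose $H(1)<\infty$, and put $\ell_1(t)=\nu((t,\infty))$ and $\ell_0(t)=\int_0^ts\,\nu(ds)$. Then

$$\beta\ell_1(t)+\ell_0(t)-H(\beta)=\int_{\beta\wedge t}^{\beta\vee t}|s-\beta|\,\nu(ds)=D_F(\beta,t). \tag{3}$$

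Differences of Bregman errors are therefore differences of the risk $L(t)=\int\ell_1(t)\,dP+\int\ell_0(t)\,dQ$.

Call a pair $v=(v_1,v_0)$ *admissible* if $\beta v_1+v_0\ge H(\beta)$ for all $\beta\ge0$. Such pairs are nonnegative. For a pair-valued function, write $L(v)=\int v_1\,dP+\int v_0\,dQ$.

**Lemma 1.** *If $v$ is admissible and $\gamma>0$, some $t\in(0,\infty)$ satisfies $\ell_y(t)\le v_y+\gamma$ for both $y=0,1$.*

*Proof.* The two sets $\{t:\ell_y(t)\le v_y+\gamma\}$ are nonempty and closed in $(0,\infty)$. They cover it, because $t\ell_1(t)+\ell_0(t)=H(t)$. By connectedness they meet. The common point nearest to $1$ is a measurable choice. $\square$

The quantities $\ell_0,\ell_1,H$ are additive in $\nu$. We may thus split $\nu$, learn an admissible pair for each part, and add the pairs.

---

**Algorithm 1** Aggregation for a general generator

**Input:** The two samples and a class $\mathcal B$ of pseudo-dimension at most $K$.

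**Step 1:** Split $\nu$ at $K/M$, $N/M$ and $N/K$. For the lowest part use the constant pair $(0,\int_0^{K/M}s\,d\nu)$. For the second part run Steps 2 and 3. Treat the two upper parts in the same way, with $P$ and $Q$ exchanged.

**Step 2:** On one block of data, compute a pilot $b(x)$ by Lemma 5. Clip every member of $\mathcal B$ to $[b(x)/32,32b(x)]$.

**Step 3:** On a second block, minimize the empirical risk over the clipped class. On a third block, minimize it again with a reward for differing from the first solution. Combine the two solutions by (8).

**Return:** The ratio that Lemma 1 assigns to the sum of the four pairs.

---

The pilot locates the ratio within a constant factor wherever this matters for the loss. Step 3 then exploits the curvature of $F$ inside that window.

## 6 RESULTS

### 6.1 THEORETICAL RESULTS

**Theorem 1.** *For every generator $F$ and all $4\le K\le\min(M,N)$,*

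$$\sup_g\mathcal R_{F,g}(K,M,N)\asymp\Psi_F\Big(\frac KM\Big)+\Psi_{F^*}\Big(\frac KN\Big).$$

*The constants do not depend on $F,K,M,N$, and both sides may be infinite. Furthermore, every link satisfies*

$$\mathcal R_{F,g}(K,M,N)\ge c\,(H_F+\omega_F)\Big(\frac KM\Big)+c\,(H_{F^*}+\omega_{F^*})\Big(\frac KN\Big). \tag{4}$$

The lower bounds already hold when $\beta$ has the form (1). The upper bound uses nothing about (1) except its pseudo-dimension.

**Theorem 2.** *Let $\mathcal B$ be a countable class of measurable functions $\mathcal X\to(0,\infty)$ with pseudo-dimension at most $K$, where $1\le K\le\min(M,N)$. There is an estimator such that, for all $P,Q$,*

$$\mathbb E\,B_F(\beta,\widehat\beta)\le\inf_{t\in\mathcal B}B_F(\beta,t)+C\,\Psi_F(K/M)+C\,\Psi_{F^*}(K/N).$$

The losses $\ell_y(e^z)$ are convex in $z$ when $tF''(t)$ is nonincreasing and $t^2F''(t)$ is nondecreasing. This holds for LR and Exp, and it makes the link irrelevant.

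**Corollary 1.** *Under these two monotonicity conditions, let $G(\eta)=(1-\eta)H(\eta/(1-\eta))$ be the conditional Bayes risk. For every link and all $4\le K\le\min(M,N)$,*

$$\mathcal R_{F,g}(K,M,N)\asymp G\Big(\frac K{K+M}\Big)+G\Big(\frac N{K+N}\Big).$$

### 6.2 RATES FOR ESTABLISHED METHODS

Write $\Lambda(u)=u\log(e/u)$, and let $1\le B\le N/K$.

| Generator | Minimax rate | Lower bound holds for |
|---|---|---|
| LR | $\Lambda(K/M)+\Lambda(K/N)$ | every link |
| Exp | $\sqrt{K/M}+\sqrt{K/N}$ | every link |
| $-t^a$ (constants depend on $a$) | $(K/M)^a+(K/N)^{1-a}$ | every link |
| KuLSIF, KLIEP | $\infty$ | every link |
| SQ | $\Lambda(K/M)+\Lambda(K/N)$ | worst link |
| KuLSIF cut off at $B$ | $B\Lambda(K/M)+B\Lambda(BK/N)$ | worst link |
| KLIEP cut off at $B$ | $\frac KM\log\frac{eBM}K+\Lambda(BK/N)$ | worst link |

**Remark 1.** An optimal estimator must in general leave the family (1). Take LR, $g=\exp$, and one score with $f(x_\pm)=\pm1$ and $f(x_*)=A$. Let $P(x_\pm)=Q(x_\mp)\propto e^{\pm1/2}$, with no mass on $x_*$, so that $\alpha=1$ is exact.

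Form a second pair by mixing mass $\delta=1/(2(M+N))$ at $x_*$ into both distributions. With probability at least $1/2$, this point is not observed. The excess error of $\beta_{\widehat\alpha}$ under the second pair is thus at least $\frac12\delta A\,\mathbb E|\widehat\alpha|-2\log2$, with the expectation taken under the first pair. For large $A$, either this is large or $\widehat\alpha$ is near zero. In both cases the worst-case excess error is at least a constant, whatever $M$ and $N$ are.

Under the first pair, Algorithm 1 of Gruber et al. (2026), as printed, gives $\widehat\alpha\to\tanh(1/2)\ne1$, because it substitutes the labels for the unknown score. Our proofs do not use their results.

## 7 CONCLUSION

The cost of linear aggregation in DRE is a sum of two terms, one for each sample, and both can be computed from the generator. Our result is statistical and holds in expectation. The pilot is defined through a finite game of exponential size, and we do not claim an efficient implementation. The exact rate for a prescribed link also remains open when (4) does not match the upper bound.

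# A PROOF OF THE UPPER BOUNDS

**Sketch of the proof:**

- We restrict $\nu$ to $[K/M,N/M]$ and turn the two samples into one labelled sample.
- For a fixed pilot, Lemma 4 competes with the clipped class.
- Lemma 5 constructs a pilot for which clipping is cheap.

## A.1 REDUCTION AND AUXILIARY LEMMAS

We may assume $0<H(1)<\infty$. The constant prediction $1$ has risk $H(1)=H_{F^*}(1)$. By concavity this settles the case $\min(M,N)<100K$, which we now exclude.

Put $\epsilon=K/M$. The pair used for the lowest part of $\nu$ has risk at most $H(\epsilon)$. By symmetry and Lemma 1, it suffices to find admissible pairs for the part on $[\epsilon,N/M]$ such that

$$\mathbb EL(v)\le\inf_{t\in\mathcal B}L(t)+C\Psi_F(\epsilon)+CH_{F^*}(K/N). \tag{5}$$

For the rest of Appendix A, $\nu,\ell_y,L$ and admissibility refer to this part. The rate functions still refer to the original $F$. The restricted losses are bounded and continuous, so rational coefficients give the same infimum for the class (1). Thus (5) proves both upper bounds.

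Set

$$\rho=\frac M{100N},\qquad\pi=\frac\rho{1+\rho},\qquad n=\Big\lfloor\frac{M/100+N}6\Big\rfloor .$$

Then $n\pi\asymp M$, $n\ge2K$, and $\rho s\le1/100$ on the support of $\nu$.

A labelled point has $y\sim\mathrm{Bernoulli}(\pi)$, with $x\sim P$ if $y=1$ and $x\sim Q$ if $y=0$. Write $\mathsf E$ for its expectation and $\mathsf E_n$ for the mean over $n$ independent copies. Section A.4 explains how the data supply these copies. Define

$$\ell(t,y)=y\ell_1(t)+\rho(1-y)\ell_0(t),\qquad\kappa=y+\rho b(1-y),\qquad w(b,y)=\frac\kappa{b\wedge1}.$$

Then $\mathsf E\ell(t(x),y)=\pi L(t)$. Let $[t]_b$ be $t$ clipped to $[b/32,32b]$. Finally let $a(u)=\omega(u)/u$, which is positive, continuous, nonincreasing and tends to zero at infinity.

**Lemma 2.** *If $0<h\le32$, every interval $T\subset[b/32,32b]$ of length at most $hb$ satisfies $\nu(T)\le Ch\,a(h^2(b\wedge1))$.*

*Proof.* Cover $T$ by $4096$ intervals $[s,s+d]$ with $s\in T$ and $d=hb/4096$. Each satisfies $\frac d2\nu([s,s+d])\le J(s-d,s+2d)$. For this pair and $u=h^2(b\wedge1)$, the minimum in the definition of $\omega$ is at least $c(b\wedge1)/b$. Hence $\nu([s,s+d])\le C\omega(u)/(h(b\wedge1))=Ch\,a(u)$. $\square$

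**Lemma 3.** *Let a countable class of functions $\psi$ have pseudo-dimension at most $K\le n/2$ and envelope $\Gamma\le1$. For $0<\eta\le1$,*

$$\mathbb E\sup_\psi\big[|(\mathsf E-\mathsf E_n)\psi|-\eta\,\mathsf E\psi^2\big]\le\frac{CK}{\eta n}\log\Big(e+\frac nK\mathsf E\Gamma^2\Big).$$

*Proof.* Let $\sigma^2=\frac Kn\log(e+\frac nK\mathsf E\Gamma^2)\le1$, and enlarge the envelope to $\Gamma'=\Gamma\vee\sigma$. The uniform $L^2$ covering numbers at radius $\delta\|\Gamma'\|$ are at most $(C/\delta)^{CK}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). A bound of the same form holds for the functions $q\psi$, $q\in[0,1]$.

Let $Z$ be the supremum of $|(\mathsf E-\mathsf E_n)q\psi|$ over those with $\mathsf E(q\psi)^2\le\sigma^2$. With $\mathcal L=\log(C\|\Gamma'\|_2/\sigma)$, Corollary 5.1 of Chernozhukov et al. (2014) gives

$$\mathbb EZ\le C\big(\sigma\sqrt{K\mathcal L/n}+K\mathcal L/n\big)\le C\sigma^2 .$$

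Also $\operatorname{Var}Z\le C(\sigma^2+\mathbb EZ)/n\le C\sigma^4$ (Boucheron et al., 2013, Theorem 11.10). If $\|\psi\|_2\le\sigma$, the bracket in the lemma is at most $Z$. If $\|\psi\|_2=m\sigma$ with $m>1$, it is at most $mZ-\eta m^2\sigma^2\le Z^2/(4\eta\sigma^2)$. Take expectations. $\square$

## A.2 COMPETING WITH THE CLIPPED CLASS

**Lemma 4.** *Fix $b:\mathcal X\to[\epsilon,\infty)$ with finite range. From two blocks of $n$ labelled points one can construct admissible pairs $v(x)$ such that, for all $t\in\mathcal B$,*

$$\pi\,\mathbb EL(v)\le\mathsf E\ell([t]_b,y)+C_1\Omega(\epsilon)\,\mathsf Ew(b,y).$$

*Proof.* **Gain from averaging.** Fix $x$ and $t\le t'$ in $[b/32,32b]$, and let $\Delta=\nu([t,t'])$. Let $hb$ be the distance between the lower and upper quartiles of $\nu$ on $[t,t']$, with $h=0$ if $\Delta=0$. By (3), for every $\beta\ge0$ the average divergence from $\beta$ to $t$ and $t'$ is at least

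$$\frac12\int_t^{t'}|s-\beta|\,\nu(ds)\ge\frac{h\Delta(\beta+b)}{520}. \tag{6}$$

Indeed, the left side is always at least $\Delta hb/8$. For $\beta\ge64b$ it is at least $\Delta\beta/4$, and $h\le32$.

**Layers.** Put $\underline b=b\wedge1$ and $a_k=2^{-k}a(\epsilon)$. Choose $u_0=\epsilon<u_1<\cdots$ with $a(u_k)=a_k$. Since $\sum_ka_k1\{u<u_k\}\le2a(u)$,

$$\epsilon\sum_ka_k\log(eu_k/\epsilon)\le4\Omega(\epsilon).$$

Let $V(u)$ be twice the largest $\nu$-mass of a subinterval of $[b/32,32b]$ of length at most $b\sqrt{u/\underline b}$. Then $\Delta\le V(h^2\underline b)$. With $V(u_{-1})=0$, decompose

$$\Delta=\sum_{k\ge0}\Delta_k,\qquad\Delta_k=\Delta\wedge V(u_k)-\Delta\wedge V(u_{k-1}).$$

Lemma 2 gives $\Delta_0\le Ca_0\sqrt{\epsilon/\underline b}$. If $k\ge1$ and $\Delta_k>0$, then $u=\min(h^2\underline b,u_k)$ exceeds $u_{k-1}$. Lemma 2 then gives $\Delta_k\le V(u)\le Ca_k\min(h,\sqrt{u_k/\underline b})$. Consequently

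$$\Delta_k\le Ca_k\min\big(1,\sqrt{u_k/\underline b}\big),\qquad\sum_k\frac{\Delta_k^2}{a_k}\le C\Big(h\Delta+\frac{\omega(\epsilon)}{\underline b}\Big). \tag{7}$$

For a small universal $c_0>0$, the number $\chi=c_0\sum_k\Delta_k^2/a_k-\omega(\epsilon)/\underline b$ is therefore at most $h\Delta/520$. By (6), the following pair is admissible:

$$v_1=\frac{\ell_1(t)+\ell_1(t')}2-\chi,\qquad v_0=\frac{\ell_0(t)+\ell_0(t')}2-b\chi . \tag{8}$$

Define the symmetric offset $\Phi(t,t')=c_0\kappa\sum_k\Delta_k^2/a_k$, a function of $(x,y)$.

**Uniform deviations.** Fix $t_0$ in the clipped class, and abbreviate $\ell(t(x),y)$ to $\ell[t]$. With the supremum taken over the clipped class, put

$$Z(t_0)=\sup_t\Big\{\big|(\mathsf E-\mathsf E_n)(\ell[t]-\ell[t_0])\big|+\big|(\mathsf E-\mathsf E_n)\Phi(t,t_0)\big|-\tfrac12\mathsf E\Phi(t,t_0)\Big\}.$$

We have $\ell[t]-\ell[t_0]=\int_{t_0}^t(\rho s(1-y)-y)\,\nu(ds)$. Starting from $t_0$, split this integral into consecutive pieces of $\nu$-mass $\Delta_0,\Delta_1,\dots$. Split the $k$th term of $\Phi$ according to the sign of $t-t_0$.

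For each $k$ this gives three functions $\psi$. Each is monotone in $t(x)$ for fixed $(x,y)$, so each ranges over a class of pseudo-dimension at most $K$. Each also satisfies $|\psi|\le C\kappa\Delta_k$.

Wherever $\Delta$ can be positive, $b\le32N/M$ and hence $\kappa\le1$. Thus $\psi^2/a_k$ is at most a constant times the $k$th term of $\Phi$. By (7), $\psi/(Ca_k)$ has an envelope bounded by $1$ with second moment at most $u_k\mathsf Ew$.

Apply Lemma 3 with a small universal $\eta$, and sum over $k$. Since $K/n\asymp\pi\epsilon$ and $\mathsf Ew\ge\pi$,

$$\mathbb EZ(t_0)\le C\pi\epsilon\sum_ka_k\log\Big(e+\frac{Cu_k\mathsf Ew}{\pi\epsilon}\Big)\le C\Omega(\epsilon)\,\mathsf Ew. \tag{9}$$

**The two models.** Let $t_1$ minimize $\mathsf E_n\ell[t]$ on the first block. Let $t_2$ minimize $\mathsf E_n(\ell[t]-\Phi(t,t_1))$ on the second. Minimizers up to an arbitrarily small tolerance suffice.

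Fix a clipped comparator $t_*$. Let $Z_1$ be $Z(t_*)$ on the first block, and $Z_2$ be $Z(t_1)$ on the second. The definitions give

$$\mathsf E\ell[t_1]-\mathsf E\ell[t_*]\le\tfrac12\mathsf E\Phi(t_1,t_*)+Z_1,$$

$$\mathsf E\ell[t_2]-\tfrac32\mathsf E\Phi(t_2,t_1)\le\mathsf E\ell[t_*]-\tfrac12\mathsf E\Phi(t_*,t_1)+2Z_2 .$$

Add these inequalities. The pair (8) formed from $t_1,t_2$ then satisfies

$$\begin{aligned}\pi L(v)&=\tfrac12(\mathsf E\ell[t_1]+\mathsf E\ell[t_2])-\mathsf E\Phi(t_1,t_2)+\omega(\epsilon)\mathsf Ew\\&\le\mathsf E\ell[t_*]+\tfrac12Z_1+Z_2+\omega(\epsilon)\mathsf Ew .\end{aligned}$$

Now use (9), conditioning on the first block for $Z_2$. $\square$

## A.3 THE PILOT

The pilot takes values in a grid $\{\epsilon,2\epsilon,4\epsilon,\dots,b_{\max}\}$ with $b_{\max}\ge\max(1,32N/M)$.

**Lemma 5.** *Fix $\lambda\ge0$ and $x_1,\dots,x_n$. There is a randomized rule that assigns to each $i$ a grid value $b_i$, using only the labels other than $y_i$, with the following property. For every $t\in\mathcal B$ and every $y\in\{0,1\}^n$ with at most $M$ ones and at most $N$ zeros,*

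$$\mathbb E\sum_i\big[\ell([t(x_i)]_{b_i},y_i)+\lambda w(b_i,y_i)\big]\le\sum_i\ell(t(x_i),y_i)+CM(\Psi(\epsilon)+\lambda).$$

*Proof.* **Step 1: a Bayesian rule.** There are finitely many deterministic rules, and the payoffs are bounded. By the minimax theorem, it suffices to prove the bound on average over a known, finitely supported law of $(y,t)$.

Draw independent uniform indices $I_1,\dots,I_{2n}$, and reveal their labels in turn. Call the first $n$ draws the *warm-up*. For $n<\tau\le2n$, let $p_\tau(j)$ be the conditional probability that $y_j=1$, given the draws and labels before time $\tau$. Let $o_\tau(j)=p_\tau(j)/(1-p_\tau(j))$.

Let $b_\tau(j)$ be the smallest grid value with $\rho b\ge o_\tau(j)$, or $b_{\max}$ if there is none. Thus

$$b<b_{\max}\ \Rightarrow\ o\le\rho b,\qquad\qquad b>\epsilon\ \Rightarrow\ o>\rho b/2 . \tag{10}$$

Let $\xi_\tau$ indicate that $I_\tau$ has not been drawn before. A given index is first drawn during $(n,2n]$ with probability $p_0\ge1/8$. To compute $b_i$, simulate the process conditionally on this event for $i$, and output $b_\tau(i)$ at the time of that draw. This does not use $y_i$.

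The expected total payoff is $p_0^{-1}$ times the expected sum of the payoffs at the times $\tau>n$ with $\xi_\tau=1$. All sums over $\tau$ below run over $n<\tau\le2n$.

**Step 2: the term $w$.** By (10), $1/b\le\max(1,\rho/o)$ and $\rho b\le\max(\rho,2o)$. Conditioning on the past and on $I_\tau$ gives

$$\mathbb E\sum_\tau\xi_\tau w\le\mathbb E\sum_\tau\xi_\tau\big(3y_{I_\tau}+2\rho(1-y_{I_\tau})\big)\le4M .$$

**Step 3: sparse sets of thresholds.** We have $\ell=\int\ell^s\,\nu(ds)$, where

$$\ell^s(t,y)=y1\{t<s\}+\rho s(1-y)1\{t\ge s\}.$$

With $e_s=y-\rho s(1-y)$, the cost of clipping at threshold $s$ is

$$\ell^s([t]_b,y)-\ell^s(t,y)=e_s\big(1\{t\ge s>32b\}-1\{t<s\le b/32\}\big). \tag{11}$$

Let $\mathcal C(s)$ be the expected sum of (11) over the times with $\xi_\tau=1$. Let $S\subset[\epsilon,N/M]$ be nonempty, with at most one point in each interval $T_j=[2^j,2^{j+1})$. Put $r=M\min(1,\max S)$, so that $r\ge K$. We claim

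$$\sum_{s\in S}\mathcal C(s)\le CK\big(|S|+\log(r/K)\big). \tag{12}$$

To see that this suffices, draw $s_j$ from $\nu$ conditioned on $T_j$, and put $S_\zeta=\{s_j:\nu(T_j)>\zeta\}$. Then $\nu=\mathbb E\int_0^\infty\sum_{s\in S_\zeta}\delta_s\,d\zeta$.

Lemma 2 gives $\nu(T_j)\le Ca(2^j\wedge1)$. Hence, for $u\le1$, the set of $\zeta$ with $\max S_\zeta\ge u$ has length at most $Ca(u)$. Integrating (12) over $\zeta$ yields

$$\int\mathcal C\,d\nu\le CK\Big(\nu([\epsilon,N/M])+\int_\epsilon^1a(u)\frac{du}u\Big)\le CM\Psi(\epsilon).$$

It remains to prove (12). The sets constructed below are used only in the analysis.

**Step 4: thresholds at which the comparator is poor.** Put $z=1$ if $\max S\ge1$, and $z=0$ otherwise. Let $D_s=\{j:t(x_j)\ge s\}$ if $z=1$, and let it be the complement of this set if $z=0$. Call $D_s$ *small* if $\rho s|D_s|\le600r$.

Condition on $(y,t)$, and suppose $D_s$ is not small. The comparator's expected loss at threshold $s$ is $p_0\Sigma$, where $\Sigma=\sum_j\ell^s(t(x_j),y_j)$. Its expected loss after clipping is at most the largest possible value of $\Sigma'=\sum_j\ell^s([t(x_j)]_{b_\tau(j)},y_j)$.

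- *Case $z=1$.* Here $\Sigma\ge\rho s(|D_s|-M)\ge599M$. The ones contribute at most $M$ to $\Sigma'$. If $s\le32\epsilon$, the zeros contribute at most $32\rho N\le M$. Otherwise a zero contributes only if $b_\tau(j)\ge s/32>\epsilon$, which forces $p_\tau(j)\ge\rho s/65$ by (10). Since $\sum_jp_\tau(j)\le M$, we get $\Sigma'\le66M$.
- *Case $z=0$.* Here $\Sigma\ge|D_s|-N\ge599N$. A one contributes to $\Sigma'$ only if $b_\tau(j)<32s$, which forces $p_\tau(j)\le1/2$ by (10). Since $\sum_j(1-p_\tau(j))\le N$, we get $\Sigma'\le3N$.

In both cases the expected cost is nonpositive. We therefore keep only $S'=\{s\in S:D_s\text{ is small}\}$.

**Step 5: envelopes.** We use the following theorem of Aden-Ali et al. (2024). In realizable classification with VC dimension at most $K$, train a fixed empirical risk minimizer on three disjoint thirds of $m$ independent examples. The majority vote has expected error at most $CK/(m+1)$.

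For $s\in S'$, apply this with target $D_s$, in the class of all small sets that arise from $\mathcal B$ at threshold $s$. Train on the first $\lceil r\rceil$ warm-up draws with label $z$, or on all of them if there are fewer. Let $E_s$ be the set accepted by the majority, with $E_s=\emptyset$ if there are fewer than three examples. It lies in a union of three small sets, so $\rho s|E_s|\le1800r$.

Suppose $m_z\ge1$ indices have label $z$. The number $m$ of warm-up draws among them is binomial, and $\mathbb E(m+1)^{-1}\le1/m_z$. The expected number of these indices in $D_s\setminus E_s$ is thus at most $CK(1+m_z/r)$.

Replace $D_s$ by $D_s\cap E_s$ in (11). This can lower the cost only at those missed indices. Each lowers it by at most $1$ if $z=1$, and by at most $\rho s$ if $z=0$. In the first case $m_z\le r$, and in the second $\rho sm_z\le r$. The replacement therefore lowers the expected total by at most $CK|S|$.

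Call $(S',(E_s)_{s\in S'})$ the *configuration*, and put $\eta=K/(r|S|^2)\le1$. By Sauer's lemma, a class of VC dimension at most $K$ has at most $\eta^{-K}e^{\eta m}$ traces on $m$ points. Given the warm-up, the configuration thus belongs to a known list of length at most $2^{|S|}\eta^{-K}e^{2K}$.

Split the remaining cost according to the two terms of (11), and according to whether $I_\tau\in E_s$. Each of the four parts has one of the forms

$$X^+(A)=\sum_\tau\xi_\tau\!\!\sum_{\substack{(I_\tau,s)\in A\\ s>32b_\tau(I_\tau)}}\!\!e_s,\qquad X^-(A)=-\sum_\tau\xi_\tau\!\!\sum_{\substack{(I_\tau,s)\in A\\ s\le b_\tau(I_\tau)/32}}\!\!e_s .$$

The set $A$ is determined by $t$ and the warm-up. For the two parts off the envelopes, the configuration fixes $A$. For the other two, given the configuration, $A$ ranges over a class of subsets of $\{(j,s):j\in E_s\}$ of VC dimension at most $K$.

**Step 6: thinning.** At time $\tau$, draw $U_\tau$ uniformly from $(0,p_\tau(I_\tau)]$ if the label is $1$, and from $(p_\tau(I_\tau),1]$ otherwise. Given the warm-up, the pairs $(I_\tau,U_\tau)$ are independent and uniform, and they determine the revealed labels. Let $(I'_\tau,U'_\tau)$ be further uniform pairs, independent of everything else.

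Fix one of the four parts. Let $\theta_\tau(j)$ be $\rho$ times the largest threshold that would occur in its inner sum if $I_\tau=j$. Set it to zero if that sum is empty or $j$ has already been drawn. Define:

| | $\varphi(\theta,u)$ | $\varphi'(\theta,u)$ |
|---|---|---|
| $X^+$ | $\log_2(\theta/(4u))\,1\{u\le\theta/32\}$ | $-1\{u\le\theta\}$ |
| $X^-$ | $-1\{u\le8\theta\}$ | $1\{u\le3\theta\}$ |

With $\theta=\theta_\tau(I_\tau)$, the $\tau$th term is at most $\varphi(\theta,U_\tau)+\int_0^1\varphi'(\theta,u)\,du$. This is trivial for $\theta=0$. For $\theta>0$ it is seen as follows.

- For $X^+$, the inner sum has $m\le\log_2(\theta/(32\rho b))+2$ terms and is at most $y(m+1)-\theta$. By (10), $y=1$ implies $U_\tau\le\rho b<\theta/32$.
- For $X^-$, the sparsity of $S$ bounds the term by $3\theta-y$. By (10), $p_\tau(I_\tau)\ge16\theta/(1+16\theta)\ge8\theta$.

Both $I_\tau$ and $(I'_\tau,U'_\tau)$ are independent of $(y,t)$ and the past. Hence $\mathbb EX^\pm(A)\le\mathbb EY(A)$, where

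$$Y(A)=\sum_\tau\big[\varphi(\theta_\tau(I_\tau),U_\tau)+\varphi'(\theta_\tau(I'_\tau),U'_\tau)\big].$$

The integrals $\int_0^1(2^{\varphi/2}-1)\,du$ and $\int_0^1(2^{\varphi'/2}-1)\,du$ have opposite signs and a nonpositive sum. For $X^+$ the first is at most $\theta/\sqrt{32}$, and the second equals $-(1-2^{-1/2})\theta$. For $X^-$ they equal $-8(1-2^{-1/2})\theta$ and $3(\sqrt2-1)\theta$.

Now condition on the warm-up, fix a configuration from the list, and consider a part on the envelopes. Put $\bar\theta(j)=8\rho\max\{s\in S':j\in E_s\}$, with $\max\emptyset=0$. Call $(j,u)$ *active* if $u\le\bar\theta(j)$. Inactive pairs contribute zero to $Y$. Let $W_\tau=I_\tau$ if $(I_\tau,U_\tau)$ is active, and $W_\tau=\star$ otherwise. Define $W'_\tau$ in the same way.

Condition further on all the unordered pairs $\{W_\tau,W'_\tau\}$. Different times remain independent, the two orders are equally likely, and an active $U$ is uniform on $(0,\bar\theta(j)]$. For fixed $A$ and an unordered pair $\{j,j'\}$, the conditional mean of the $\tau$th factor of $2^{Y(A)/2}$, given the past, is

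$$\tfrac12(1+d_j)(1+d'_{j'})+\tfrac12(1+d_{j'})(1+d'_j)\le1 .$$

Here $d_j,d'_j$ are the two integrals above at $\theta=\theta_\tau(j)$, divided by $\bar\theta(j)$, and $d_\star=d'_\star=0$. The inequality holds because $d_j+d'_j\le0$ and the cross products are nonpositive.

So $2^{Y(A)/2}$ has conditional mean at most $1$. Let $T$ be the number of active pairs. Then $Y(A)$ depends only on the trace of $A$ on at most $T|S|$ points, which the conditioning has fixed. The variable $T$ is binomial with mean $2\sum_j\bar\theta(j)\le Cr|S|$. Since $\eta|S|\le1$,

$$\mathbb E\max_A2^{Y(A)/2}\le\eta^{-K}\,\mathbb Ee^{\eta|S|T}\le\eta^{-K}e^{CK}.$$

For a part off the envelopes there is a single $A$, and the same argument with $\bar\theta\equiv1$ gives the bound $1$.

Sum over the list of configurations and apply Jensen's inequality. Each of the four parts has expectation at most $C(|S|+K\log(e/\eta))$. This proves (12). $\square$

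After doubling $C$, some rule with rational probabilities satisfies Lemma 5. Since $\mathcal B$ is countable, the first such rule in a fixed enumeration depends measurably on $x_1,\dots,x_n$.

## A.4 PROOF OF (5)

Draw $3n-1$ independent $\mathrm{Bernoulli}(\pi)$ labels. Attach an unused $P$-observation to each one and an unused $Q$-observation to each zero.

If there are at least $M$ ones or at least $N$ zeros, stop and predict $1$. By Chernoff's bound this has probability at most $e^{-M/6}+e^{-N/6}$. By concavity, it contributes at most $C(H_F(K/M)+H_{F^*}(K/N))$ to the expected risk. Risks are nonnegative, so the remaining contribution can be bounded as if the supply of observations were unlimited.

Use the first $n-1$ labelled points for the pilot, with $\lambda=C_1\Omega(\epsilon)$. Draw a uniform position and a random seed for the rule of Lemma 5. Let $b(x)$ be the value that the rule assigns to $x$ when it is inserted at that position. Let $\mathcal E$ be the event that this block has fewer than $M$ ones and fewer than $N$ zeros. By exchangeability, for every $t\in\mathcal B$,

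$$\mathbb E\Big[1_{\mathcal E}\,\mathsf E\big(\ell([t]_b,y)+\lambda w(b,y)\big)\Big]\le\pi L(t)+\frac{CM}n\Psi(\epsilon).$$

Indeed, if $\mathcal E$ holds for some choice of the omitted index, then the $n$ labels satisfy the condition of Lemma 5. The summands dropped by the indicator are nonnegative.

Apply Lemma 4 to the other two blocks, divide by $\pi$, and use $n\pi\asymp M$. This gives (5). $\square$

# B PROOF OF THE LOWER BOUNDS

It suffices to prove the terms involving $M$. The others follow by exchanging $P$ and $Q$, with the link $u\mapsto1/g(-u)$.

Let $k=\lfloor K/2\rfloor-1\asymp K$ and $u=k/M$. Replacing $K/M$ by $u$ changes $H,\omega,\Omega$ by at most a constant factor.

In each construction, $\mathcal X$ is finite, $Q$ is fixed, and $\beta$ is a random member of (1). One extra point carries the remaining mass. It has its own score function, whose coefficient normalizes $P=\beta Q$. If $\bar\beta$ is the posterior mean, every estimator has average error at least

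$$\sum_xQ(x)\,\mathbb E\big[F(\beta(x))-F(\bar\beta(x))\big]. \tag{13}$$

## B.1 THE TERM $H$, FOR EVERY LINK

Take $k$ groups of $R$ points, each point of $Q$-mass $1/(2kR)$. In each group independently, choose a uniform index $\theta$, and give point $j$ the score $g^{-1}(uR)-A(\theta-j)^2$. This is linear in $(1,\theta,\theta^2)$, so $2k+2\le K$ score functions suffice.

As $A\to\infty$, the chosen point keeps $P$-mass $1/(2M)$, and the other ratios in its group tend to zero. In the limit, the $P$-sample misses the group with probability at least $1/2$, and the posterior of $\theta$ is then uniform. The limit inferior of (13) is therefore at least

$$\frac14\Big[\frac{F(uR)}R+\Big(1-\frac1R\Big)F(0+)-F(u)\Big].$$

Letting $R\to\infty$ gives $H(u)/4$, also when this is infinite. From now on assume $0<H(1)<\infty$.

## B.2 HIDDEN PATHS

Take pairs $s_l<t_l$ for $l=1,\dots,L$, put $\gamma=1/20$, and define

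$$\mu_l=\frac\gamma{k4^l}\min\Big\{\frac1{1+t_l},\frac{4^lu\,t_l}{(t_l-s_l)^2}\Big\}.$$

Take $k$ binary trees of depth $L$, each with an independent uniform path from the root to a leaf. A node at level $l\ge1$ has $Q$-mass $\mu_l$. Its ratio is $s_l$ on the path and $t_l$ off it. The nodes have total mass at most $\gamma$ under both distributions. We claim that (13) is at least

$$\frac k2\sum_l\mu_lJ(s_l,t_l). \tag{14}$$

Fix one tree, and condition on the other paths. Let $P_0$ assign the off-path ratio to all its nodes. Any path moves the same mass $\delta=\sum_l\mu_l(t_l-s_l)$ to the extra point. We have $\mu_lt_l\le\gamma4^{-l}$ and $\mu_l(t_l-s_l)^2/t_l\le\gamma/M$, so $\delta\le\gamma/\sqrt M$.

For two paths that share $O$ nodes, the product of their likelihood ratios has $P_0^{\otimes M}$-mean at most

$$\Big(1+\frac{\delta^2}{1-\gamma}+\frac{\gamma O}M\Big)^M\le e^{\gamma(1+O)}.$$

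For independent paths with the same first step, $O$ is dominated by the law $(2^{-l})_{l\ge1}$. The mixture over paths with a given first step therefore has $\chi^2$-divergence from $P_0^{\otimes M}$ at most $e^{2\gamma}/(2-e^\gamma)-1<1/4$. The two mixtures are within total variation $1/2$ of each other. Thus any guess of the first step errs with probability at least $1/4$.

Let $q_x$ be the posterior probability that $x$ is on the path. By concavity of the Jensen gap in $q_x$, a node at level $l$ contributes at least $2\mu_lJ(s_l,t_l)\,\mathbb E\min(q_x,1-q_x)$ to (13). On each level, $\sum_x\min(q_x,1-q_x)\ge1-\max_xq_x$. The right side has mean at least $1/4$, because a node determines the first step. This proves (14).

For $L=1$, the model has the form (1) for every link, with one sign coefficient per tree. Optimizing $(s_1,t_1)$ gives $c\,\omega(u)$. Together with B.1, this proves (4).

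For general $L$, optimizing all the pairs brings (14) arbitrarily close to $\frac\gamma2\sum_{l\le L}4^{-l}\omega(4^lu)$. For large $L$ this is at least $c\,\Omega(u)$. It remains to realize all the levels with one link.

## B.3 CONSTRUCTING THE LINK

**Nesting the intervals.** We first arrange that any two intervals $[s_l,t_l]$ are nested or have disjoint interiors. On the logarithmic axis, take nested dyadic grids of mesh $4,2,1,\dots$ with a common uniform random shift.

- If $t_l\le2s_l$, let $d=\log(t_l/s_l)$. With probability at least $1/2$, the interval lies in one cell of the grid whose mesh is in $[2d,4d)$. In that case enlarge it to the cell. Otherwise delete the nodes of level $l$ from $\mathcal X$.
- If $t_l>2s_l$, raise $t_l$ to the next point of the coarsest grid. Lower $s_l$ to one common point of that grid below all the intervals.

Enlarging an interval does not decrease $J$, and these enlargements reduce $\mu_l$ by at most a constant factor. The proof of (14) is unaffected by deleted levels. Hence, for some shift, (14) is still at least $c\,\Omega(u)$.

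**A step link.** For each endpoint $v$, let $m(v)$ be the largest number of endpoints contained in an interval that has $v$ as an endpoint. Place closed segments $T_v$ on the real line, in the order of the $v$, with lengths $A^{m(v)}$ and unit gaps.

Suppose $[s_l,t_l]$ contains $m$ endpoints. Then $m(s_l),m(t_l)\ge m$. By nestedness, $m(v)<m$ for each endpoint $v$ strictly inside. The distance $d_l$ between $T_{s_l}$ and $T_{t_l}$ is thus at most $4LA^{m-1}$, while both have length at least $A^m$. Choose $A=4^{L+2}L$, and let $c_l$ be the midpoint of the gap between them.

Number the leaves of each tree $1,\dots,2^L$, and let $\theta$ be the leaf of its path. Give a level-$l$ node with leaves $i,\dots,j$ the score

$$c_l+\frac{d_l}2(2\theta-2i+1)(2\theta-2j-1).$$

The product of the two brackets has absolute value between $1$ and $4^{L+1}$. It is negative exactly when the node is on the path. The score therefore lies in $T_{s_l}$ on the path and in $T_{t_l}$ off it. It is linear in $(1,\theta,\theta^2)$, so $2k+2\le K$ score functions again suffice.

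Finally, choose links that converge uniformly to $v$ on every $T_v$. The resulting ratios have the form (1) and converge to the hidden path model. On a finite space, (13) is continuous in the ratios. Hence some link satisfies $\mathcal R_{F,g}\ge c\,\Omega(u)$, which completes the proof of Theorem 1. $\square$

# C PROOF OF COROLLARY 1 AND THE TABLE

Suppose $\nu$ has a density. Its part below $u$ contributes at most $\frac12\int_0^usF''(s)\,ds$ to any $J$. The measure $dr/r$ has $J(s,t)\le(t-s)^2/(2t)$. Therefore

$$2\omega(u)\le u\sup_{s\ge u}sF''(s)+\int_0^usF''(s)\,ds. \tag{15}$$

If $sF''(s)$ is nonincreasing, (15) gives $\omega(u)\le\int_0^usF''(s)\,ds$. Fubini's theorem then gives $\Omega\le H$.

Since $(F^*)''(t)=t^{-3}F''(1/t)$, the second condition of Corollary 1 is the first condition for $F^*$. Both bounds in Theorem 1 thus reduce to $H_F(K/M)+H_{F^*}(K/N)$. This is within a factor of two of the stated expression.

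For LR we have $H(u)=H_{F^*}(u)\asymp\Lambda(u)$ on $(0,1]$. For $F=-t^a$ we have $H(u)=u^a$ and $H_{F^*}(u)=u^{1-a}$. For KuLSIF and KLIEP we have $H=\infty$.

For the remaining rows, bound $\omega$ above by (15) and by $H(1)/2$. Bound it below with the pairs listed here.

- **SQ** is self-dual. The pair $(1,2)$ gives $\omega(u)\asymp u\wedge1$, and $H(u)\le u$.
- **KuLSIF cut off at $B$.** The pair $(B/2,B)$ gives $\omega_F(u)\asymp B(u\wedge1)$. The pair $(1/B,2/B)$ gives $\omega_{F^*}(u)\asymp B(Bu\wedge1)$. Also $H_F(u)\le Bu$ and $H_{F^*}(u)\le B^2u$.
- **KLIEP cut off at $B$.** For $u\le1$ we have $\Omega_F(u)\le H_F(u)=u\log(eB/u)$ and $H_{F^*}(u)\le Bu$. The pair $(1/B,2/B)$ and (15) give $c(Bu\wedge1)\le\omega_{F^*}(u)\le C\log(1+Bu)$.

Inserting these estimates into (2) gives the table. $\square$
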